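\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{The Range of a Noisy Robot: Optimal and Local Policies for Reachability in Large Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot with noisy motion primitives must cross a planar grid whose cells are unsafe independently with probability $\rho$. Its range is the largest distance it can cross with probability one half. For every steerable robot, we show that as $\rho\to0$ the optimal range is exponential in a power of $1/\rho$, doubly exponential, or infinite. The supports of the primitives alone decide which. For the standard robot that slips sideways, the range is $\exp\exp((\pi^2/18+o(1))/\rho)$, whatever the slip probability. The lower bounds are attained by randomized stationary policies that look only a distance $O(\ln L)$ ahead in order to cross a distance $L$. Under a geometric condition, which the standard robot meets, a logarithmic radius is also necessary. The proofs convert the control problem into a bootstrap percolation problem.
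\end{abstract}

\begin{IEEEkeywords}
Markov Decision Processes, maximal reachability probability, robot motion control, local policies, bootstrap percolation.
\end{IEEEkeywords}

\section{Introduction}

A robot with unreliable actuators is commonly modeled as a Markov Decision Process (MDP) on a grid. Many tasks for such a robot, including temporal logic tasks, reduce to reaching goal states without touching unsafe ones \cite{BK}. This is the Maximal Reachability Probability (MRP) problem.

An exact solution uses a model of the whole environment. Estanjini et al.\ \cite{Est} proposed instead to tune a {\em Randomized Stationary Policy} (RSP) that combines a progress score with a safety score read from a neighborhood of fixed radius. They converted the MRP problem into a Stochastic Shortest Path (SSP) problem and applied an actor-critic method. On a $50\times50$ grid, with radius $2$, they obtained a success probability of $90.3\%$, against an optimum of $99.9988\%$. The approach was extended to temporal logic tasks in \cite{Wang}.

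The analysis of such methods concerns stationary points within the chosen class of policies. It leaves open two questions that decide whether the approach scales. How large an environment can be crossed at all? How far must a policy look in order to cross it?

We answer both questions for planar environments with sparse random unsafe cells. Robots fall into three classes, whose ranges are exponential, doubly exponential and infinite. For the textbook slip model \cite{RN} we find the sharp constant. In that model, a policy of fixed radius has a range polynomial in $1/\rho$. An RSP of logarithmic radius attains the doubly exponential law, with the optimal constant.

The closest earlier work that we know is by Karaman and Frazzoli \cite{KF1,KF2}. They found a percolation transition for a {\em noiseless} vehicle in a random forest and studied limited sensing. Survival among random obstacles {\em without control} is a classical subject \cite{Szn}. The recent paper \cite{BP} studies how random traps change minimum-time policies in a gridworld. We know of no earlier determination of the range when noise, control and lethal obstacles are all present.

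Our link to bootstrap percolation starts from an elementary fact: the usual graph computation of the states from which safety cannot be guaranteed \cite{BK} is a bootstrap process. Such processes were classified in \cite{BSU,BBPS,BDMS}, and the constant $\pi^2/18$ is Holroyd's \cite{Hol}. That theory does not provide a policy. In the first two classes the process eventually covers every cell. Moreover, the actions that keep the robot safe for a while may carry it in the wrong direction. Our main tool is a backtracking policy that regains control despite these forced actions. Backtracking against noise is familiar from noisy search \cite{FRPU}. Here it must work through regions where the robot cannot be steered.

Sec.~\ref{S:form} sets up the model. Sec.~\ref{S:policy} presents the policy and the main theorems, and Sec.~\ref{S:conv} gives the conversion. Sec.~\ref{S:case} is a case study containing the sharp result, and Sec.~\ref{S:concl} concludes. The remaining proofs are in the Appendix.

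\paragraph*{\bf Notation} A prime denotes transpose and $\|\cdot\|$ the Euclidean norm. We write $|\cdot|$ for the maximum norm of a vector and for the size of a set. Distances and diameters use the maximum norm unless stated otherwise. Points of $\Z^2$ at distance one are {\em adjacent}, so each has eight neighbors, and {\em connected} refers to this adjacency. Let $B(x,r)=\{y\in\Z^2:|y-x|\le r\}$ and $B_r=B(0,r)$. A {\em direction} is a Euclidean unit vector. Positive constants $c,C$ depend only on the robot and may change from one occurrence to the next. ``Whp'' means with probability tending to one as $\rho\to0$.

\section{Problem Formulation}\label{S:form}

The states, or {\em cells}, are the points of $\Z^2$. There is a finite set $\mathbb U$ of actions. Action $u$ has a set of outcomes $S_u\subset B_\Delta$, where $\Delta$ is a positive integer. The transition probabilities $p(y|x,u)$ may vary from cell to cell, as they do under the surface roughness of \cite{Est}. We make two assumptions.

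\begin{ass}\label{A:noise}
There is $p_0>0$ such that $p(x+z|x,u)\ge p_0$ for $z\in S_u$, and $p(x+z|x,u)=0$ for $z\notin S_u$. Each $S_u$ spans $\mathbb R^2$.
\end{ass}

\begin{ass}\label{A:steer}
There is $\delta>0$ such that, for every cell and every direction $v$, some action has a mean displacement $m$ with $v'm\ge\delta$. Every vector of $\Z^2$ is a sum of outcomes.
\end{ass}

The set $A$ of unsafe cells contains each cell independently with probability $\rho$. The robot starts at $0$, the cells of $A\cap B_L$ are absorbing, and the goal is to leave $B_L$. Let $R_\mu(L)$ be the success probability of policy $\mu$, given $A$. The SSP cost of \cite{Est}, which counts restarts, is then $1/R_\mu(L)-1$.

A policy has {\em radius} $r$ if its decisions depend on $A$ only through the cells within distance $r$ of those visited so far. It may use memory and randomization, and it may know $p$. Radius $\infty$ means that the whole map is known. The {\em range} is
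\[
L_r=\sup\{L:\ \E R_\mu(L)\ge\tfrac12\text{ for some $\mu$ of radius $r$}\},
\]
where $\E$ averages over $A$.

For any set $X$ of cells, let $X_0=X$ and
\begin{equation}\label{E:boot}
X_{t+1}=X_t\cup\{x:\ (x+S_u)\cap X_t\neq\emptyset\text{ for all }u\}.
\end{equation}
Thus $X_t$ consists of the cells from which the noise can force the robot into $X$ within $t$ steps. The {\em closure} of $X$ is $[X]=\bigcup_tX_t$. A set $F$ is {\em closed} if $[F]=F$. At every cell outside a closed set $F$ there is an {\em $F$-safe} action, that is, one with no outcome in $F$. Recursion (\ref{E:boot}) is the bootstrap percolation process of \cite{BSU} whose update rules are the sets $\{z_u:u\in\mathbb U\}$ with $z_u\in S_u\setminus\{0\}$.

Let $\Sigma_u$ be the set of directions $v$ with $v'z\ge0$ for all $z\in S_u$. It is a closed arc shorter than a semicircle, possibly a point or empty. A direction is {\em stable} if it lies in some $\Sigma_u$. In that case the half-plane $\HH_v=\{x:v'x<0\}$ and its translates are closed.

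We use the notion of difficulty from \cite{BDMS}, in the form given in \cite{HM}. Put $\nu(v)=0$ if $v$ is unstable, and $\nu(v)=\infty$ if $v$ is stable and not isolated among the stable directions. For an isolated stable direction, $\nu(v)$ is the least size of a set $Z$ for which $[\HH_v\cup Z]\setminus\HH_v$ is infinite. The {\em difficulty} of the robot is
\[
\nu=\min_{\mathcal C}\ \max_{v\in\mathcal C}\ \nu(v),
\]
where $\mathcal C$ ranges over the open semicircles. It depends only on the sets $S_u$, and it is computable \cite{HM}.

One convention is needed when every direction is stable. We then take a minimal set of actions whose arcs cover the circle and delete one action $u_0$ from it. Only the remaining actions are used in (\ref{E:boot}) and as safe actions, although all actions stay available for steering. Now some direction is unstable. All unstable directions lie in $\Sigma_{u_0}$, so $\nu$ is still infinite.

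\begin{lemma}\label{L:basic}
(a) If $\nu<\infty$ and $x\in A_t$, then under any policy a robot at $x$ visits $A$ within $t$ steps with probability at least $p_0^t$.
(b) If $F$ is closed, a robot that starts outside $F$ and uses $F$-safe actions never enters $F$. Unless absorbed, it leaves any finite set in finite expected time.
\end{lemma}

\begin{proof}
Part (a) follows by induction on $t$. For (b), let $v$ be unstable. Each safe action decreases $v'x$ by at least $c$ with probability at least $p_0$. A run of such steps, of fixed length, leaves the finite set.
\end{proof}

\section{A Local Policy Using Backtracking}\label{S:policy}

We first build a policy with memory for a trip of moderate length. We then combine many such trips into one RSP.

\subsection{The Algorithm}

For $a\in\Z^2$, {\em block} $a$ is the square of cells $Ka+\{0,\dots,K-1\}^2$. Distances between blocks are distances between their indices. Let $N(a)$ be the union of block $a$ and its eight neighbors. The next lemma, proved in the Appendix, fixes $K$.

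\begin{lemma}\label{L:hop}
There are $K>\Delta$ and $c_0>0$ such that, in the absence of unsafe cells, a robot anywhere in block $a$ has two maneuvers that stay in $N(a)$ and have finite expected duration. A {\em hop} ends in a prescribed adjacent block with probability at least $2/3$. A {\em docking} ends at the cell $Ka$ with probability at least $c_0$.
\end{lemma}

Given a set $F$ of cells, a block is {\em marked} if it is within distance $2$ of a block that meets $F$. We call $F$ {\em sparse at} block $b$ if every finite connected set $\Lambda\ni b$ of blocks has at most $|\Lambda|/4$ marked members. In particular, $b$ is then unmarked. Subsets of sparse sets are sparse.

Let $F$ be finite and closed, and let $\mathcal O$ be the infinite component of the unmarked blocks. We partition the blocks into {\em zones}. Each block of $\mathcal O$ is a {\em plain} zone. Each component of the complement of $\mathcal O$ is a {\em hazard} zone.

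Let $\partial Z$ be the set of blocks of a zone $Z$ that have a neighbor outside $Z$. If $Z$ is a hazard zone, each $a\in\partial Z$ is adjacent to $\mathcal O$. Hence $a$ is marked, but $N(a)$ does not meet $F$.

The set $\partial Z$ is connected, by the following argument from \cite{Timar}. Color each edge leaving $Z$ by the component of $\partial Z$ in which it starts. A triangle contains either no such edge or two of the same color. Triangles generate all cycles modulo $2$, so every cycle has an even number of edges of each color. Both $Z$ and its complement are connected. Two different colors would therefore give a cycle with exactly one edge of each, which is impossible.

A {\em move} from a zone $Z$ to an adjacent zone $Z'$ starts at a cell outside $F$. The robot uses $F$-safe actions until it is in $\partial Z$. It then hops along a self-avoiding path in $\partial Z$ and into $Z'$, stopping at the first failed hop. A move never enters $F$, has finite expected duration, and stays in $Z$ and the blocks adjacent to $Z$. Its success probability $\pi$ is at least $(2/3)^{|\partial Z|}$. Therefore
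\begin{equation}\label{E:odds}
\pi\ge(1-\pi)\,w(Z),\quad
w(Z)=\begin{cases}2,&Z\text{ plain},\\ 2^{-|\partial Z|},&Z\text{ hazard}.\end{cases}
\end{equation}

\medskip
\noindent{\bf Backtracking Leg to Block $b$, at Scale $n$}

\noindent{\bf Initialization:} List the zones met by a shortest path of blocks from $b$ to the robot, and erase loops. Call the result $(Z_0,\dots,Z_j)$ the {\em thread}.

\noindent{\bf Backtracking:} While $j\ge1$ and $Z_j$ has a block within distance $4n$ of $b$, attempt a move from $Z_j$ to $Z_{j-1}$. If the robot ends in a zone on the thread, cut the thread after that zone. Otherwise append the new zone.

\noindent{\bf Termination:} If $j\ge1$, abort. If $j=0$, attempt a docking. Stop if it succeeds, and otherwise initialize again.
\medskip

\begin{lemma}\label{L:leg}
Let $F$ be finite, closed and sparse at $b$. Suppose the robot starts outside $F$, in a block within distance $n\ge1$ of $b$. Then the leg has finite expected duration, never enters $F$, and stays in blocks within distance $7n$ of $b$. It ends at $Kb$ with probability at least $1-C2^{-n}$.
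\end{lemma}

\begin{proof}
Let $Z$ be a hazard zone, and let $s$ be the distance from $b$ to $\partial Z$. Apply sparseness to the union of $\partial Z$ and a shortest path to it from $b$. This gives $|\partial Z|\le(|\partial Z|+s)/4$, so $|\partial Z|\le s/3$. The set $\partial Z$ is connected and has the same diameter as $Z$, so this diameter is less than $s/3$.

It follows that $b\notin Z$, and hence $Z_0=\{b\}$. It also follows that a zone with a block within distance $4n$ of $b$ lies within distance $16n/3$ of $b$. This proves the confinement.

For a thread, define
\[
W_i=\prod_{l=1}^{i-1}w(Z_l),\qquad f=\sum_{i=1}^jW_i .
\]
A successful move lowers $f$ by $W_j$. A failed move appends at most one zone, so it raises $f$ by at most $W_jw(Z_j)$. By (\ref{E:odds}), $f$ is a nonnegative supermartingale. Initially $j\le n$, so $f\le2^n$.

Suppose the leg aborts. The set $\Lambda=\partial Z_0\cup\dots\cup\partial Z_{j-1}$ is connected. It contains $b$ and a neighbor of $Z_j$, so $|\Lambda|\ge4n$. If $M$ of its blocks are marked, then $M\le|\Lambda|/4$ and
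\[
f\ge W_j=2^{(|\Lambda|-M-1)-M}\ge2^{2n-1}.
\]
By optional stopping, each round of the algorithm aborts with probability at most $2^{1-n}$. The expected number of rounds is at most $1/c_0$, which gives the probability bound.

Finally, only finitely many threads can occur, and a bounded run of successful moves ends a round. Hence the expected duration is finite.
\end{proof}

Now fix an integer radius $r$ and put $n=\lfloor r/(20K)\rfloor$. Consider the square lattice on the blocks $n\Z^2$, with horizontal and vertical edges. For an edge $ab$, let $Q_{ab}$ be the union of the blocks within distance $7n$ of $a$ or $b$. Call the edge {\em good} if $F=[A\cap Q_{ab}]$ is finite and sparse at both $a$ and $b$.

A good edge has two legs, one from $Ka$ to $Kb$ and one back, with all choices made by fixed rules. By Lemma~\ref{L:leg}, neither visits $A$.

\medskip
\noindent{\bf Local RSP:} For $x\notin A$, let $\eta(x,u)$ be $2^{-n}$ plus the sum, over all these legs, of the expected number of times the leg uses $u$ at $x$. Set
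\begin{equation}\label{E:rsp}
\mu_r(u|x)=\frac{\eta(x,u)}{\sum_{\tilde u\in\mathbb U}\eta(x,\tilde u)} .
\end{equation}

This is the usual passage from occupation measures to stationary policies \cite{Altman}. The result is a Boltzmann policy with score $\ln\eta$. Only edges with $x\in Q_{ab}$ contribute at $x$, and for these $Q_{ab}\subset B(x,r)$. Thus $\mu_r(\cdot|x)$ depends on $A$ and $p$ only inside $B(x,r)$.

\subsection{Main Results}

Both theorems hold under Assumptions~\ref{A:noise} and~\ref{A:steer}, for all sufficiently small $\rho$. They are proved in the Appendix.

\begin{thm}[Optimal Range]\label{T:range}\leavevmode
\begin{enumerate}
\item[(a)] If $\nu=0$, then $c\rho^{-1/2}\le\ln L_\infty\le\rho^{-C}$.
\item[(b)] If $0<\nu<\infty$, then
\[
c\rho^{-\nu}\le\ln\ln L_\infty\le C\rho^{-\nu}\ln^{\nu+2}(1/\rho).
\]
\item[(c)] If $\nu=\infty$, then $L_\infty=\infty$. Moreover, whp some policy has $R_\mu(L)=1$ for every $L$.
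\end{enumerate}
\end{thm}

Let $r^*$ equal $c\rho^{-1/2}$, $\exp(c\rho^{-\nu})$ and $\infty$ in these three cases, for a small enough $c$.

\begin{thm}[Locality]\label{T:local}\leavevmode
\begin{enumerate}
\item[(a)] Let $r$ be an integer with $C\le r\le r^*$. With probability at least $3/4$, the RSP (\ref{E:rsp}) satisfies
\begin{equation}\label{E:succ}
R_{\mu_r}(L)\ge1-CL^3e^{-cr}\quad\text{for all }L\ge1 .
\end{equation}
In particular, $\ln L_r\ge cr$.
\item[(b)] Suppose every open semicircle contains an unstable direction. Then every policy of finite radius $r\ge1$ satisfies
\begin{equation}\label{E:conv}
\E R_\mu(L)\le C\exp(-\rho^{Cr}L).
\end{equation}
In particular, $\ln L_r\le Cr\ln(1/\rho)$.
\end{enumerate}
\end{thm}

Under the condition in (b), and at a fixed small density, a radius of order $\ln L$ is therefore necessary and sufficient for all $L$ up to $e^{cr^*}$.

\section{The MRP and Its Conversion into a Bootstrap Percolation Problem}\label{S:conv}

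We now bound the range from both sides in terms of (\ref{E:boot}) alone. We first record a counting bound of the kind used for greedy lattice animals \cite{CGGK}.

\begin{lemma}\label{L:animal}
Let $E\subset\Z^2$ be random, $k\ge1$ and $0<\beta\le1$. Suppose the events $\{a\in E\}$ have probability at most $q$, and are jointly independent for points at mutual distances greater than $k$. Then the probability that some finite connected $\Lambda\ni0$ has $|\Lambda\cap E|>\beta|\Lambda|$ is at most $Cqk^4\beta^{-2}$.
\end{lemma}

\begin{proof}
Put $\theta=\beta/(2k+1)^2$. Such a $\Lambda$ contains $j>\theta|\Lambda|$ points of $E$ at mutual distances greater than $k$. Order them as $a_1,\dots,a_j$ along a tour of a spanning tree that starts at $a_0=0$. Then $\sum_i|a_i-a_{i-1}|\le2j/\theta$. The number of such sequences is at most
\[
e^{2j}\Big(\sum_{z\in\Z^2}e^{-\theta|z|}\Big)^j\le(C/\theta^2)^j .
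\]
Each lies in $E$ with probability at most $q^j$. If $Cq/\theta^2\le1/2$, sum over $j\ge1$. Otherwise the claim is trivial.
\end{proof}

In the next two lemmas, $\epsilon_0>0$ is a sufficiently small constant.

\begin{lemma}\label{L:lower}
Let $r\ge C$. Suppose that $[A\cap B_r]$ is finite and sparse at $0$ with probability at least $1-\epsilon_0$. Then the conclusions of Theorem~\ref{T:local}(a) hold for this $r$.
\end{lemma}

\begin{proof}
The set $Q_{ab}$ lies in both $B(Ka,r)$ and $B(Kb,r)$. So each edge is good with probability at least $1-2\epsilon_0$. These events have a bounded range of dependence on the lattice of edges. By \cite{LSS}, such a process dominates independent percolation with a density that tends to one as $\epsilon_0\to0$. Hence, with probability at least $3/4$, an infinite self-avoiding path of good edges starts at $0$. Fix such an $A$.

Let $\phi(x)$ be the probability that $\mu_r$ does not reach the goal from $x$. It vanishes outside $B_L$. Put $J(x,y)=\sum_u\eta(x,u)p(y|x,u)$, with $\eta=0$ on $A$. For every $x$,
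\[
\phi(x)\sum_yJ(x,y)\big(\phi(y)-\phi(x)\big)=0,
\]
because $\phi$ is harmonic for $\mu_r$ on $B_L\setminus A$. Therefore
\begin{align*}
\mathcal E&:=\sum_{x,y}J(x,y)\big(\phi(y)-\phi(x)\big)^2\\
&\phantom{:}=\sum_{x,y}J(x,y)\big(\phi(y)^2-\phi(x)^2\big).
\end{align*}

In the last sum, the contribution of a leg from $Ka$ to $Kb$ telescopes. By Lemma~\ref{L:leg}, it is at most $\phi(Kb)^2-\phi(Ka)^2+C2^{-n}$. The first two terms cancel against those of the reverse leg. Only the at most $CL^2$ edges for which $Q_{ab}$ meets $B_L$ contribute. The constant term in $\eta$ adds at most $CL^22^{-n}$. Thus $\mathcal E\le CL^22^{-n}$.

Let $s<\tilde s\le\phi(0)$ be consecutive values of $\phi$. Some leg on the infinite path starts in $\{\phi\ge\tilde s\}$ and has its target in $\{\phi\le s\}$. With probability at least $1/2$, it makes a transition between these two sets. So $(\tilde s-s)^2\le2\mathcal E$. There are at most $|B_L|$ such gaps, and hence $\phi(0)\le CL^32^{-n/2}$. This is (\ref{E:succ}).

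For $L=\lceil e^{cr}\rceil$ with $c$ small, we get $\E R_{\mu_r}(L)\ge\frac34\cdot\frac23=\frac12$.
\end{proof}

\begin{lemma}\label{L:upper}
Let $\nu<\infty$, and let $\Delta\le\ell\le T$ be integers. Suppose that $B_\ell\subset(A\cap B_{(\Delta+1)\ell})_T$ with probability at least $1-\epsilon_0$. Then $\ln L_\infty\le CT$.
\end{lemma}

\begin{proof}
Tile the plane by translates of $B_\ell$. Call a tile {\em lethal} if the corresponding translate of the event occurs. Apply Lemma~\ref{L:animal} to the other tiles. With probability at least $3/4$, every finite connected set of tiles that contains $B_\ell$ is at least half lethal. Fix such an $A$, and let $L\ge4\Delta T$.

Before leaving $B_{L/2}$, a successful robot visits a connected set of at least $cL/\ell$ tiles. It is therefore in $A_T\cap B_{L/2}$ at least $cL/\ell$ times. Selecting these times greedily gives at least $cL/T^2$ stopping times that are more than $T$ apart.

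After each of them, by Lemma~\ref{L:basic}(a), the robot is absorbed within $T$ steps with conditional probability at least $p_0^T$. Hence $R_\mu(L)\le\exp(-cp_0^TL/T^2)$ for every policy. For $L\ge CT^2p_0^{-T}$, this gives $\E R_\mu(L)<1/2$.
\end{proof}

When $\ell=T$, the event in Lemma~\ref{L:upper} is simply $B_T\subset A_T$.

\section{Case Study}\label{S:case}

\subsection{Three Robots}

Consider the four actions North, East, South and West. Let $d$ be the intended unit step and $d^\perp$ its rotation by a right angle. We compare three kinds of noise, each subject to Assumptions~\ref{A:noise} and~\ref{A:steer}.
\begin{itemize}
\item The {\em tumbling} robot has $S_u=\{\pm d,\pm d^\perp\}$.
\item The {\em slipping} robot has $S_u=\{d,\pm d^\perp\}$.
\item The {\em veering} robot has $S_u=\{d,d\pm d^\perp\}$.
\end{itemize}
The slipping robot is the one in \cite{RN} and in the FrozenLake benchmark. It satisfies Assumption~\ref{A:steer} if, for example, the two slips are equally likely.

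\subsection{Results}

For the veering robot every direction is stable, so $L_\infty=\infty$ for small $\rho$.

For the tumbling robot, $\nu=0$ and $A_t$ is the set of cells within $t$ axis steps of $A$. Lemma~\ref{L:upper} applies with $\ell=\lceil C\rho^{-1/2}\rceil$ and $T=4\ell$. Thus $\ln L_\infty=\Theta(\rho^{-1/2})$.

For the slipping robot, each action avoids exactly one of the four nearest cells. Rule (\ref{E:boot}) therefore adds a cell when at least two of them are present. This is classical two-neighbor bootstrap percolation. Let $\lambda=\pi^2/18$. Holroyd \cite{Hol} proved that, as $\rho\to0$ and $r\to\infty$,
\begin{equation}\label{E:hol}
\Prob\big([A\cap B_r]=B_r\big)\to
\begin{cases}1,&\liminf\rho\ln r>\lambda,\\ 0,&\limsup\rho\ln r<\lambda.\end{cases}
\end{equation}

\begin{thm}[Sharp Range]\label{T:sharp}
For the slipping robot,
\[
\lim_{\rho\to0}\rho\ln\ln L_\infty=\frac{\pi^2}{18}.
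\]
For each fixed $\epsilon\in(0,\lambda)$ and small $\rho$, Theorem~\ref{T:local}(a) holds with $r^*=\exp((\lambda-\epsilon)/\rho)$.
\end{thm}

\begin{proof}
We use the rectangles process \cite{AL,Hol}. Start with the single cells of $A\cap B_r$. Repeatedly replace two rectangles that are at most two axis steps apart by the smallest rectangle containing both. Each rectangle is the closure of the cells from which it was formed, and the final rectangles make up $[A\cap B_r]$. A rectangle formed from $j$ cells has diameter at most $2j$.

Let $r=\lfloor\exp((\lambda\pm\epsilon)/\rho)\rfloor$ and $D=\lceil\rho^{-3}\rceil$. With probability at least $1-2|B_r|e^{-\rho D}$, and hence whp, every horizontal or vertical run of $D$ cells in $B_r$ meets $A$. On this event, a full rectangle gains a row in at most $D$ steps along any side of length at least $D$. A rectangle with such a side thus fills $B_r$ in at most $CDr$ steps.

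Take the minus sign. By (\ref{E:hol}), whp all rectangles have sides shorter than $D$, so each is formed from at most $D^2$ cells. By the observation preceding Lemma~\ref{L:rank} in the Appendix, every cell of $[A\cap B_r]$ then has a rank at most $D^2$, with seeds of size one. That lemma shows that $[A\cap B_r]$ is whp sparse at $0$. The same follows for all smaller $r$. Lemma~\ref{L:lower} now gives the second claim and the lower bound in the first.

Take the plus sign. By (\ref{E:hol}), whp the process ends with $B_r$. The first rectangle with a side of length at least $D$ has both sides at most $2D$, so it is full after $4D^2$ steps. Hence $B_r\subset(A\cap B_r)_T$ whp, with $T=\lceil CDr\rceil$. Lemma~\ref{L:upper} gives $\rho\ln\ln L_\infty\le\lambda+\epsilon+o(1)$.
\end{proof}

Only the four axis directions are stable for this robot, so (\ref{E:conv}) applies. The RSP of \cite{Est} with neighborhood size $r_n$ has radius $r=r_n+1$, provided its distances are measured in the empty grid. Its range is then at most $\rho^{-Cr}$.

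Tuning a few parameters does not repair this. Suppose they are stored in $m$ bits and chosen with full knowledge of $A$. Summing (\ref{E:conv}) over the $2^m$ choices bounds the range by $(m+C)\rho^{-Cr}$.

\section{Conclusion}\label{S:concl}

The growth law of the range of a noisy robot is set by which outcomes of its primitives are possible, and not by their probabilities. Local stationary policies attain this law, provided their radius grows logarithmically with the distance to be crossed.

The results are asymptotic in $\rho$ and make no prediction for the $50\times50$ example of \cite{Est}. Our RSP is constructed rather than learned. The bound (\ref{E:conv}) does not cover progress scores computed from the whole map. We have not determined the exponent in Theorem~\ref{T:range}(a) for general robots, nor the logarithmic factor in Theorem~\ref{T:range}(b).

\section*{Appendix: Proofs of the Main Theorems}
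\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

Besides (\ref{E:hol}), we use two results on bootstrap percolation. Let $\tau(\rho)$ be the least $t$ with $\Prob(0\in A_t)\ge1/2$. For small $\rho$,
\begin{align}
\tau(\rho)&\le\rho^{-C}&&\text{if }\nu=0,\label{E:bsu}\\
\ln\tau(\rho)&\le C\rho^{-\nu}\ln^2(1/\rho)&&\text{if }0<\nu<\infty.\label{E:bdms}
\end{align}
These are proved in \cite{BSU} and \cite{BDMS}, respectively. The set $A$ stochastically contains the union of $m$ independent sets of density $\rho/m$. Consequently,
\begin{equation}\label{E:spr}
\Prob\big(0\notin A_{\tau(\rho/m)}\big)\le2^{-m}.
\end{equation}

We also use a {\em gluing} principle. Suppose closed sets $F_i$ contain a common closed set $F_0$, and the sets $F_i\setminus F_0$ are pairwise more than $2\Delta$ apart. Then their union is closed, since on each ball of radius $\Delta$ it agrees with one $F_i$.

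\subsection*{Proof of Lemma~\ref{L:hop}}

In this proof distances are Euclidean. Divide the segment from the robot to the center of the target block into $30$ equal pieces, each of length at most $K/10$. Visit their endpoints $y$ in turn. Use an action with drift at least $\delta$ towards $y$ until $\|x-y\|\le K/10$, and give up if $\|x-y\|\ge K/3$.

Each stage starts with $\|x-y\|\le K/5$. For large $K$, this distance has bounded increments and drift at most $-\delta/2$. So $\exp(c\|x-y\|)$ is a supermartingale, and the stage fails with probability at most $e^{-cK}$. The robot stays within $K/3+2\Delta$ of the segment, and hence in $N(a)$. This gives the hop.

By Assumption~\ref{A:steer}, each unit step is a sum of boundedly many outcomes. So some sequence of at most $CK$ outcomes leads to $Ka$ and stays within a distance of block $a$ that does not depend on $K$. A docking attempts this sequence and stops at the first deviation. \qed

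\subsection*{Sparseness of the Closure}

Fix an integer $\nu\ge1$ and a constant $C_0$. A {\em seed} is a set of $\nu$ unsafe cells of diameter at most $C_0$. A cell $x$ has {\em rank} $0$ if it is within distance $C_0$ of $A$. It has rank $j\ge1$ if, for every $1\le i\le j$, some ball $B(y,C_0i)$ with $|y-x|\le C_0j$ contains $i$ disjoint seeds. A cell may have several ranks.

Ranks arise through an observation of \cite{AL}. Suppose that sets are built from disjoint seeds by merging two sets at a time, and that a set built from $j$ seeds has diameter at most $C_0j/2$. Then each cell of such a set has rank $j$. Indeed, passing repeatedly to the part with more seeds leads to a set with between $i$ and $2i$ seeds.

\begin{lemma}\label{L:rank}
Whp, the set of cells that have a rank at most $\exp(c\rho^{-\nu})$ is sparse at $0$.
\end{lemma}

\begin{proof}
A ball of radius $C_0i$ has at most $C_1i^2$ possible positions for a seed. It contains $i$ disjoint seeds with probability at most $(eC_1i\rho^\nu)^i$. Let $i_0=\lfloor\rho^{-\nu}/(e^2C_1)\rfloor$.

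For $k=1,2,4,\dots$, put $i=\min(k,i_0)$. A cell with a rank in $[k,2k)$ is within distance $2C_0k$ of the center of such a ball. Let $E_k$ be the set of blocks marked by the cells with the latter property. It has range of dependence $Ck$ and density at most $Ck^2(eC_1i\rho^\nu)^i$.

Apply Lemma~\ref{L:animal} to $E_k$ with $\beta=1/(16k)$. Apply it also to the blocks marked by cells of rank $0$, with $\beta=1/8$. These fractions sum to at most $1/4$. For ranks up to $j_{\max}$, the total failure probability is at most
\[
C\rho+C\sum_{k\le j_{\max}}k^8(eC_1i\rho^\nu)^i\le C\rho+Cj_{\max}^8e^{-i_0}.
\]
Here we used $eC_1i\rho^\nu\le1/e$. The bound tends to zero for $j_{\max}=\exp(c\rho^{-\nu})$ with $c$ small.
\end{proof}

For $\nu\ge1$, we choose a finite set $\mathcal V$ of rational directions that meets every open semicircle. We require each $v\in\mathcal V$ to be either interior to some $\Sigma_u$, or isolated and stable with $\nu(v)\ge\nu$. This is possible by the definition of $\nu$ and compactness. Isolated directions have finite difficulty \cite{BDMS}, so for $\nu=\infty$ only the first kind occurs. The polygon
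\[
P=\{x\in\mathbb R^2:\ v'x\le1\text{ for all }v\in\mathcal V\}
\]
is bounded. A {\em droplet} of scale $s$ is the set of cells in a translate of $sP$. Droplets are closed. The next proof adapts the covering method of \cite{BSU,BDMS}.

\begin{lemma}\label{L:crit}
If $0<\nu<\infty$, then whp $[A\cap B_r]$ is finite and sparse at $0$ for all $r\le\exp(c\rho^{-\nu})$.
\end{lemma}

\begin{proof}
Let $\HH$ be a lattice translate of $\HH_v$ with $v\in\mathcal V$, and let $|Z|<\nu$. Then $[\HH\cup Z]\setminus\HH$ is finite. For isolated $v$, this holds by definition. If $v$ is interior to $\Sigma_u$, then $v'z>0$ for all nonzero $z\in S_u$. Repeating $u$ then avoids $\HH\cup Z$ from all but finitely many cells outside $\HH$.

We claim that, for a constant $\kappa_0$,
\begin{equation}\label{E:dust}
[\HH\cup Z]\subset\HH\cup(Z+B_{\kappa_0}).
\end{equation}
We may assume $Z\cap\HH=\emptyset$, and we argue by induction on $|Z|$. If $Z$ splits into two sufficiently distant parts, use gluing. Otherwise $Z$ lies in a droplet of bounded scale. If this droplet is more than $2\Delta$ from $\HH$, its union with $\HH$ is closed. Up to translation, only finitely many pairs $(\HH,Z)$ remain. This proves (\ref{E:dust}).

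Intersecting over half-planes shows that (\ref{E:dust}) also holds with $\HH$ replaced by a droplet or by the empty set.

Put $\kappa=2\kappa_0+2\Delta$, and link cells of $A\cap B_r$ at distance at most $\kappa$. Choose a maximal family of disjoint sets of $\nu$ such cells, each connected by links. These are our seeds. The remaining cells form groups $Z$ with $|Z|<\nu$ and diameter at most $\nu\kappa$, pairwise more than $\kappa$ apart.

Enclose each seed in a droplet of bounded scale. While two droplets are within distance $(\nu+2)\kappa$, replace them by one that contains both. Two intersecting translates of $sP$ and $\tilde sP$ lie in a translate of $(s+\tilde s)P$. So the new scale can be taken to be the sum of the old ones plus a constant. A droplet built from $j$ seeds therefore has diameter at most $Cj$.

At the end, each group $Z$ is within distance $\kappa$ of at most one droplet. Call it $\Omega(Z)$, and take $\Omega(Z)=\emptyset$ if there is none. Let $F$ be the union of the droplets and the sets $[\Omega(Z)\cup Z]$.

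A ball of radius $\Delta$ meets at most one droplet and at most one set $Z+B_{\kappa_0}$. If it meets both, the droplet is $\Omega(Z)$. So on each such ball, $F$ agrees with a closed set. Hence $F$ is closed, and it contains $[A\cap B_r]$.

The set $F$ is finite. For a suitable $C_0$, each of its cells has a rank at most $|B_r|$. Lemma~\ref{L:rank} completes the proof.
\end{proof}

The next lemma strengthens the theorem of \cite{BBPS} that $0\notin[A]$ whp. Its proof follows their idea of bending stable barriers. It uses the island decomposition of G\'acs in the form given in \cite{DRS}.

\begin{lemma}\label{L:sub}
If $\nu=\infty$, then whp $[A\cap B_r]$ is finite and sparse at $0$ for all $r$.
\end{lemma}

\begin{proof}
Let $d_0=\Delta$, $g_i=M2^id_i$ and $d_{i+1}=20g_i$, where $M$ is a large constant. Put $Y^0=A\cap B_r$. An {\em $i$-island} is a nonempty subset of $Y^i$ that has diameter at most $d_i$ and is more than $g_i$ from the rest of $Y^i$. Removing all $i$-islands gives $Y^{i+1}$. Write $V^i=Y^0\setminus Y^i$.

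For $v\in\mathcal V$, let
\[
\Gamma_i(v)=\{z\in\Z^2:\ v'z\ge2^{-i}\theta\|z\|\}.
\]
Choose $\theta\in(0,1)$ so small that each $\Gamma_0(v)$ contains some $S_u$. An {\em $i$-slope} is a set $G$ with $G-\Gamma_i(v)=G$ for some $v\in\mathcal V$. Slopes are closed, and they include the half-planes with outer normal in $\mathcal V$. We claim that every $i$-slope satisfies
\begin{equation}\label{E:slope}
[G\cup V^i]\subset(G+B_{d_i})\cup[V^i].
\end{equation}

This is clear for $i=0$. Assume it for $i$. Applying it to the half-planes that support an $i$-island $X$ gives
\[
[X\cup V^i]\subset(X+B_{C_1d_i})\cup[V^i].
\]
Let $G$ be an $(i+1)$-slope for $v$. Call $X$ {\em near} if it is within distance $(C_1+3)d_i$ of $G$, and {\em far} otherwise. Add the sets $X-\Gamma_i(v)$, for all near $X$, to $G$. The result is an $i$-slope $\tilde G$.

A point of a near island is $x+y$ with $x\in G$ and $\|y\|\le Cd_i$. If $z\in\Gamma_i(v)$ and $2^{-i-1}\theta\|z\|\ge2\|y\|$, then $z-y\in\Gamma_{i+1}(v)$, so $x+y-z\in G$. Hence $\tilde G\setminus G$ lies within distance $C_22^id_i$ of the near islands. The constants $C_1,C_2$ do not depend on $M$.

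For large $M$, gluing applies to $[\tilde G\cup V^i]$ and the sets $[X\cup V^i]$ with $X$ far. Their union is closed, contains $G\cup V^{i+1}$, and lies in $(G+B_{d_{i+1}})\cup[V^{i+1}]$. This proves (\ref{E:slope}).

The same gluing with $G=\emptyset$ gives $[V^{i+1}]\subset[V^i]\cup(Y^i+B_{C_1d_i})$. Since $Y^i$ is eventually empty, $[Y^0]$ lies in the finite set $\bigcup_i(Y^i+B_{C_1d_i})$.

If $x\in Y^{i+1}$, then $Y^i\cap B(x,d_i/2)$ is not an island. So some $y\in Y^i$ has $d_i/2<|y-x|\le2g_i$. Iterating, each $x\in Y^i$ is the root of a binary tree with $2^i$ leaves in $A$. The leaves lie within distance $2\sum_{l<i}g_l\le d_i/5$ of $x$, and by induction they are distinct.

The number $n_i$ of possible trees with a given root satisfies $n_{i+1}\le n_i^2|B_{2g_i}|$. Since $\ln g_i=O(1+i^2)$, we get $n_i\le C_3^{2^i}$. Thus a given cell is the root of such a tree in $A$ with probability at most $(C_3\rho)^{2^i}$. This event is local and does not involve $r$.

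Apply Lemma~\ref{L:animal}, with $\beta=2^{-i-3}$, to the blocks marked by the cells within distance $C_1d_i$ of such roots. The fractions sum to $1/4$. The total failure probability is at most $C\sum_i4^id_i^6(C_3\rho)^{2^i}=O(\rho)$.
\end{proof}

\subsection*{Filling a Large Square}

The bound (\ref{E:bdms}) concerns one cell, whereas Lemma~\ref{L:upper} needs a whole square.

\begin{lemma}\label{L:fill}
If $0<\nu<\infty$, then $B_T\subset A_T$ whp for some $T\ge\Delta$ with $\ln T\le C\rho^{-\nu}\ln^{\nu+2}(1/\rho)$.
\end{lemma}

\begin{proof}
Let $D=\lceil\rho^{-\Delta-\nu-1}\rceil$ and $m=\lceil11\log_2D\rceil$. By (\ref{E:bdms}) and (\ref{E:spr}), we have $\Prob(0\notin A_{t_0})\le D^{-11}$ for
\[
t_0=\lceil\exp(C\rho^{-\nu}\ln^{\nu+2}(1/\rho))\rceil .
\]
Let $T=C_4D^2t_0$, with $C_4$ a large integer.

Some closed semicircle $\mathcal C=\{v:v'v_0\ge0\}$ contains only finitely many stable directions. Each of them is an endpoint of an arc $\Sigma_u$, and so is rational. Consider runs of $D$ consecutive lattice points in $B_{2T}$, on lines orthogonal to these directions. Whp every such run contains $\Delta$ consecutive unsafe points, since the failure probability is at most $CT^2\exp(-c\rho^{-\nu-1})$. Assume this event.

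Let $v\in\mathcal C$ be stable, and let $v^\perp$ be an orthogonal direction that points from $v$ into $\mathcal C$. Small rotations of $v$ towards $v^\perp$ are unstable. So every action has an outcome $z$ with either $v'z<0$, or $v'z=0$ and $z'v^\perp<0$. Outcomes of the second kind move along a line and cannot jump over $\Delta$ consecutive lattice points.

Within $D$ steps, therefore, the noise can force either a visit to $A$ or an outcome of the first kind. In the latter case, the total displacement $y$ satisfies $(v\cos\omega+v^\perp\sin\omega)'y\le-c$ for all $0\le\omega\le\omega_0$, where $\omega_0>0$ is a constant. For the directions of $\mathcal C$ not covered in this way, one step gives the same kind of bound, by compactness.

Since $\|y\|\le2\Delta D$, the bound extends slightly beyond $\mathcal C$. So there are $c_1>0$ and $\epsilon=c/D$ with the following property. For every direction $v$ with $v'v_0\ge-\epsilon$, the noise can force, within $D$ steps, either a visit to $A$ or a displacement with $v'y\le-c_1$.

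Let $G_s$ be the set of cells in the Euclidean disc with center $x_0+sv_0$ and radius $\varrho_s=D^3+\epsilon s$. Put $\sigma=c_1/4$. We claim that
\begin{equation}\label{E:grow}
G_s\subset A_t\quad\text{implies}\quad G_{s+\sigma}\subset A_{t+D}.
\end{equation}
Write $x\in G_{s+\sigma}\setminus G_s$ as $x_0+sv_0+\varrho v$, with $\|v\|=1$ and $\varrho>\varrho_s$. Projecting on $v$ gives $\varrho-\sigma v'v_0\le\varrho_s+\epsilon\sigma$. Hence $v'v_0\ge-\epsilon$ and $\varrho\le\varrho_s+2\sigma$. For small $\rho$, the forced displacement satisfies
\[
\|\varrho v+y\|\le\varrho+v'y+\frac{\|y\|^2}{2\varrho}\le\varrho_s-\frac{c_1}2+\frac{2\Delta^2}{D}\le\varrho_s .
\]
This proves (\ref{E:grow}).

Cover $B_T$ by $O(D^4)$ translates of $B_{t_0}$. Let $s$ be the least multiple of $\sigma$ with $\epsilon s\ge2t_0$. For each translate, choose $x_0$ so that $G_s$ has the same center. For small $\rho$, all the discs and runs used above lie in $B_{2T}$.

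The initial discs contain $O(D^{10})$ cells in total, so whp they all lie in $A_{t_0}$. By (\ref{E:grow}), every translate is then covered by time $t_0+Ds/\sigma\le T$.
\end{proof}

\subsection*{Proof of Theorem~\ref{T:local}}

(a) We verify the hypothesis of Lemma~\ref{L:lower}. If $\nu=0$ and $r\le c\rho^{-1/2}$, then $A\cap B_r$ is empty with probability at least $1-\epsilon_0$. The other two cases are Lemmas~\ref{L:crit} and~\ref{L:sub}.

(b) By compactness, there are finitely many unstable directions $v_i$ with $\max_i(-v_i'x)\ge c|x|$ for all $x$. When a robot leaves $B_{L/2}$, one of the functions $h(x)=-v_i'x$ is at least $cL$. Fix one of them. A step changes $h$ by at most $2\Delta$, and every action has an outcome that raises $h$ by at least some $c_1>0$.

Put $N=\lceil3r/c_1\rceil$ and $s=2\Delta(N+1)$. We may assume $L\ge s$, since otherwise (\ref{E:conv}) is trivial. Let $t_j$ be the first time at which $h\ge js$. Suppose $t_j$ occurs no later than the exit from $B_{L/2}$, and let $x$ be the position at that time.

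All cells seen so far have $h\le h(x)+2r$. The wall
\[
\{y\in B(x,\Delta N):\ 2r<h(y)-h(x)\le2r+2\Delta\}
\]
has at most $Cr$ cells, and none of them has been seen. Given the history, it is entirely unsafe with probability at least $\rho^{Cr}$. In that case, with probability at least $p_0^N$, the noise raises $h$ at every step until the robot is absorbed, at the wall or earlier. This happens inside $B_L$ and before $t_{j+1}$.

A successful robot survives $\lfloor cL/s\rfloor$ such stages for one of the $v_i$. Therefore
\[
\E R_\mu(L)\le C\big(1-\rho^{Cr}p_0^N\big)^{\lfloor cL/s\rfloor},
\]
which gives (\ref{E:conv}) after a change of constants. \qed

\subsection*{Proof of Theorem~\ref{T:range}}

The lower bounds in (a) and (b) follow from Theorem~\ref{T:local}(a) with $r=\lfloor r^*\rfloor$.

For the upper bound in (a), use (\ref{E:bsu}) and (\ref{E:spr}) with $m=\lceil1/\rho\rceil$. For $T=\lceil\rho^{-C}\rceil$, they give $\Prob(B_T\not\subset A_T)\le|B_T|2^{-m}\to0$, so Lemma~\ref{L:upper} applies. The upper bound in (b) follows from Lemmas~\ref{L:fill} and~\ref{L:upper}.

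For (c), Lemma~\ref{L:sub} shows that whp $0\notin[A\cap B_r]$ for all $r$, and hence $0\notin[A]$. By Lemma~\ref{L:basic}(b), a policy of $[A]$-safe actions then leaves every $B_L$ with probability one. \qed

\end{document}
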